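# QUANTILE OPTIMIZATION FOR ORDERED CONVEX LOSSES: THE EXACT ASYMPTOTIC SAMPLE SIZE IN MODERATE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the α-quantile of a random convex function of d variables from independent observations of its value and a subgradient. The sample functions are assumed to be locally ordered, which is weaker than the monotonicity condition of Kim and Powell. No moments, density, smoothness or strong convexity are needed. We give an algorithm that converges almost surely without storing the sample, and we determine the optimal worst-case sample size, including its constant. Allow errors h in the probability level and ε in the loss, and let B bound the size of the quantile functions and their slopes. If h → 0, B/ε → ∞ and $(h^{2/3}+dh)\log^8(B/(\varepsilon h))\to0$, then $(4+o(1))z^2\alpha(1-\alpha)/h^2$ observations are necessary and sufficient, where z is the two-sided normal critical value for the fixed confidence level. This is also what the empirical quantile of a single continuous random variable requires.

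**Key words.** quantile optimization, heavy tails, signum functions, sample complexity

**AMS subject classification.** 90C15, 90C25, 62L20

## 1. Introduction.

When losses are heavy-tailed, their expectation may not exist, and a quantile is a natural objective to use instead. Estimating a quantile is also insensitive to the tails. Suppose we want a number between the (α−h)-quantile and the α-quantile of a continuous random variable, with probability 1−δ. Whatever the distribution, the empirical (α−h/2)-quantile needs asymptotically

$$n_h:=\frac{4z^2\alpha(1-\alpha)}{h^2},\qquad z:=\Phi^{-1}(1-\delta/2),\tag{1.1}$$

observations, where Φ is the standard normal distribution function. We ask how many more are needed when the loss F(θ) depends on a decision θ that must be optimized.

Kim and Powell [12] studied convex losses whose values and partial derivatives rank the outcomes in the same, or the opposite, order. Their Theorem 3.3 states that a scalar recursion driven by the asymmetric sign of the sampled derivative converges almost surely to the minimizer of the quantile. (The roles of α and 1−α must be exchanged in the printed recursion.) No rate is given. Their Theorem 3.4 asserts the same for vectors without proof, and we show in §5 that it fails for nonsmooth losses.

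Later methods estimate the gradient of the quantile. Kibzun and Matveev [11] use differences of empirical quantiles. Hu, Peng, Zhang and Zhang [7] and Hu, Song and Fu [8] use coupled recursions on several timescales, and [2], [9] treat distortion risk measures. The recursive methods do not require ordered losses, but they assume smooth distributions, and their rates rest on strong convexity or a similar curvature condition. With one variable and signs alone, the problem is one of noisy binary search [1], [10], for which the sharp constant is known [4]. Its cost grows with the logarithm of the required precision.

Write $q_\beta(\theta)$ for the β-quantile of F(θ), and $q^*_\beta$ for its minimum over the feasible set. We seek a decision $\hat\theta$ with

$$q_{\alpha-h}(\hat\theta)\le q^*_\alpha+\varepsilon.\tag{1.2}$$

Our main result is that, for ordered convex losses observed through values and subgradients, the optimal worst-case number of observations is $(1+o(1))n_h$ in the regime stated in the abstract. For fixed d and B, this regime allows ε to be smaller than any power of h. For B/ε polynomial in 1/h, it allows any dimension up to $h^{-1+c}$ with c > 0. We also show that the conclusion fails when dh → ∞, B/ε ≥ 14d and δ ≤ 1/2.

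The main new step is a way to compare two nearly optimal decisions without seeing the same outcome at both. We estimate the probability that crosses a threshold as the decision moves from one to the other. Convexity confines this crossing to a thin band of outcomes, so the difference of two probabilities is much cheaper to estimate than either one. A single expensive estimate then serves an entire binary search. The pattern of one expensive estimate and many cheap corrections is familiar from multilevel Monte Carlo [3], although there the corrections use coupled samples.

Our algorithm uses more information and more memory than the recursion in [12]. We count observations rather than arithmetic operations, and we claim no advantage on particular smooth problems.

In §2, we collect facts about one random variable. In §3, we construct the algorithm and prove its convergence. In §4, a newsvendor problem shows that its constant is optimal. In §5, we prove lower bounds for sign-based methods and for high dimensions. We conclude in §6.

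## 2. Locating the Quantile of a Random Variable.

Let $Q_\beta X=\inf\{y:\mathbb P[X\le y]\ge\beta\}$. The *rank* of an observed value x of X is

$$U=\mathbb P[X<x]+V\,\mathbb P[X=x],$$

where V is an independent uniform variable on (0,1). The rank is uniform, and $X=Q_UX$ almost surely, even when X has atoms [17]. In particular, almost surely, X > y if and only if $U>\mathbb P[X\le y]$. Ranks are used only in the analysis.

As in [12], $\mathrm{sgn}_\alpha(u)$ equals 1−α for u ≥ 0 and −α for u < 0. Thus

$$\mathbb E\,\mathrm{sgn}_\alpha(y-X)=\mathbb P[X\le y]-\alpha.$$

We use Bernstein's inequality in the following form. If m i.i.d. variables are bounded by b in absolute value and are nonzero with probability at most π, their average $\bar X$ satisfies

$$\mathbb P\big[|\bar X-\mathbb E\bar X|\ge x\big]\le2\exp\Big(-\frac{mx^2}{2b^2\pi+2bx}\Big).\tag{2.1}$$

Our lower bound uses a classical fact about binomial confidence intervals, which we prove for completeness. Put $\sigma^2=\alpha(1-\alpha)$.

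**Proposition 2.1.** *Fix A, λ > 0 and M > 1. Let h → 0 and $n=\lfloor A/h^2\rfloor$, and let Π be an interval of length (M−1+o(1))h that shrinks to α. Suppose a randomized rule sees n tosses of a coin with bias π and reports an interval I of length at most (λ+o(1))h. Then*

$$\limsup\ \inf_{\pi\in\Pi}\mathbb P_\pi[\pi\in I]\le\frac1{4AM}+\Big(1+\frac{2\sqrt M}{M-1}\Big)\Big(2\Phi\Big(\frac{\lambda\sqrt A}{2\sigma}\Big)-1\Big).$$

**Proof:** Average over π uniform on Π, and let k be the number of heads. By Chebyshev's inequality, $|k/n-\pi|>\sqrt Mh$ has probability at most $1/(4nMh^2)$. Outside this event, k takes one of at most $n(|\Pi|+2\sqrt Mh)+1$ values.

Given k, the law of I does not depend on π. Moreover, $\int_I\mathbb P_\pi[k]\,d\pi$ is the Beta(k+1, n−k+1) probability of I divided by n+1. For the values of k in question, these beta laws are uniformly asymptotically normal with variance σ²/n. Hence they give I probability at most $2\Phi(\lambda\sqrt A/(2\sigma))-1+o(1)$. Sum over k and divide by |Π|. □

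## 3. Minimizing the Quantile of a Random Function.

Let $\Theta\subset\mathbb R^d$ be compact and convex, with nonempty interior and diameter D. For each outcome ω, let F(·,ω) be finite and convex on an open convex set O ⊃ Θ, with a subgradient G(θ,ω). Both maps are jointly measurable. An *observation* at a chosen θ is the pair (F(θ,ω), G(θ,ω)) for a fresh, independent ω. Put

$$q_\beta(\theta)=Q_\beta F(\theta),\qquad q^*_\beta=\inf_{\theta\in\Theta}q_\beta(\theta).$$

### 3.1. Order Assumptions.

We call F *ordered* if the following hold.

- **(O1)** Every point of O has a neighborhood such that, for all ω and ω′, one of F(·,ω) and F(·,ω′) is at least as large as the other throughout the neighborhood.
- **(O2)** If F(θ,ω) = F(θ,ω′), then G(θ,ω) = G(θ,ω′).

For example, F is ordered whenever ω is a real number and F is strictly increasing in it.

The condition of [12] is that, for some signs $\sigma_i\in\{-1,1\}$ and each i,

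$$F(\theta,\omega)\le F(\theta,\omega')\iff\sigma_iG_i(\theta,\omega)\le\sigma_iG_i(\theta,\omega').\tag{3.1}$$

We impose it on O. The recursion in [12] has no projection, so it too uses F outside Θ.

**Proposition 3.1.** *If the forward implication in (3.1) holds on O, then F is ordered.*

**Proof:** Property (O2) is immediate. For (O1), reflect coordinates so that every $\sigma_i=1$. Fix an open box in O and let u = F(·,ω′) − F(·,ω).

Along a line parallel to the i-th axis, u is locally Lipschitz, with derivative $G_i(\cdot,\omega')-G_i(\cdot,\omega)$ almost everywhere. By assumption, the product of u and this derivative is nonnegative. So u² is nondecreasing in each coordinate.

Suppose u(θ) > 0 > u(θ′) at two points of the box. Move from each point to their coordinatewise maximum by increasing one coordinate at a time. Since u cannot vanish on either path, it is both positive and negative at the end, a contradiction. □

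The next proposition takes the place of Propositions 3.1 and 3.2 of [12].

**Proposition 3.2.** *If F is ordered, every $q_\beta$ is convex on O. An observation at θ with rank U almost surely has value $q_U(\theta)$ and subgradient in $\partial q_U(\theta)$.*

**Proof:** Let θ and θ′ lie in a convex neighborhood $\mathcal N$ given by (O1). The events $\{F(\theta)\le q_\beta(\theta)\}$ and $\{F(\theta')\le q_\beta(\theta')\}$ are nested, since otherwise two sample functions would cross in $\mathcal N$. Their intersection therefore has probability at least β. On it,

$$F((1-s)\theta+s\theta')\le(1-s)q_\beta(\theta)+sq_\beta(\theta'),\qquad0\le s\le1.$$

Thus $q_\beta$ is locally convex, and hence convex.

Now let (y,g) be an observation at θ with rank U, and put $\ell(x)=y+\langle g,x-\theta\rangle$. If F(θ,ω′) ≥ y, then F(·,ω′) ≥ ℓ on $\mathcal N$. This follows from (O1) when the inequality is strict, and from (O2) otherwise. For $x\in\mathcal N$ we get

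$$\mathbb P[F(x)<\ell(x)]\le\mathbb P[F(\theta)<y]\le U.$$

Hence $q_\beta\ge\ell$ on $\mathcal N$ for every β > U.

For all but countably many β, the convex functions $q_\beta$ and $\lim_{\beta'\downarrow\beta}q_{\beta'}$ agree on a fixed countable dense set, and therefore everywhere. So almost surely $q_U\ge\ell$ on $\mathcal N$, with equality at θ. By convexity, the inequality extends to O. □

Fix a ∈ (0,1/4) and put J = [a, 1−a]. We call B a *size bound* if

$$|q_\beta(\theta)|\le B\quad\text{and}\quad D\|g\|\le B\qquad\text{for all }\beta\in J,\ \theta\in\Theta,\ g\in\partial q_\beta(\theta).$$

Every ordered F has a size bound. Indeed, these convex functions lie between $q_a$ and $q_{1-a}$, so they are uniformly bounded on a compact neighborhood of Θ.

Through Theorem 3.5, F is ordered with known size bound B. Let α ∈ [2a, 1−2a], ε ∈ (0,B] and τ, δ ∈ (0,1). Define

$$w=\varepsilon/10,\qquad\Delta=\tau^{2/3}\ge\tau,\qquad\Lambda=\log\frac{4dB}{\varepsilon\tau\delta},$$

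and assume

$$\Lambda\Delta\le c_a,\tag{3.2}$$

where $c_a>0$ is a sufficiently small constant. This constant and those implied by O(·) depend only on a.

We say that a procedure works *reliably* if, given the past, it fails with probability at most $\delta/(C_1\Lambda)$, where $C_1$ is a large absolute constant. A procedure that meets an undefined step, or exhausts its stated number of steps, returns an arbitrary answer. All our bounds on the number of observations therefore hold surely.

### 3.2. Optimizing Against a Threshold.

We first find a decision that nearly maximizes the probability of a loss at most t, without estimating that probability. We use the center-of-gravity method [13], [15], followed by a tournament of line searches. Such a tournament is used for expected losses in [18].

**Proposition 3.3.** *There is a procedure Solve(t) that takes $O(d\Lambda^5/\tau)$ observations and reliably returns θ ∈ Θ such that, simultaneously for all β ∈ [a+τ, 1−a],*

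$$q^*_\beta\le t\ \Longrightarrow\ q_{\beta-\tau}(\theta)\le t+w.\tag{3.3}$$

**Proof:** Let $k=\lceil C\Lambda^2\rceil$, τ′ = τ/k and w′ = w/k. Put

$$T=\lfloor d\log_{3/2}(B/w')\rfloor+1,\qquad r=\lceil\log_2(B/w')\rceil.$$

Both r and log T are O(Λ + log C). We can therefore fix C so large that $2+(r+1)\lceil\log_2T\rceil\le k$.

Neither the procedure nor its success event will depend on β. For the analysis, fix β with $q^*_\beta\le t$, and define the nonempty increasing sets

$$S_i=\{x\in\Theta:q_{\beta-i\tau'}(x)\le t+iw'\},\qquad0\le i\le k.$$

By the size bound, every point of Θ within distance Dw′/B of $S_i$ lies in $S_{i+1}$.

*Cuts.* A cut of index i at θ takes m observations. Among those with value above t+iw′, it selects one with the smallest value and returns its subgradient g. It returns zero if there is none. By (O2), ties do not matter.

Let $b=\mathbb P[F(\theta)\le t+iw']$. Call the cut successful if b > 1−τ′ or some rank falls in (b, b+τ′). It fails with probability at most $e^{-m\tau'}$. For a successful cut,

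$$\theta\in S_{i+1}\qquad\text{or}\qquad\langle g,x-\theta\rangle<0\ \text{ for all }x\in S_i.\tag{3.4}$$

Indeed, if $\theta\notin S_{i+1}$, then b < β−(i+1)τ′. The smallest rank U above b is then less than β−iτ′. For $x\in S_i$ this gives $q_U(x)\le t+iw'<q_U(\theta)$, and Proposition 3.2 proves (3.4). Assume from now on that all cuts succeed.

*Candidates.* Start with the body Θ. At each of T steps, make a cut of index 1 at the centroid θ of the current body, and keep the part where ⟨g, x−θ⟩ ≤ 0. We claim that one of the T centroids lies in $S_2$.

Otherwise, by (3.4), every g is nonzero and the final body contains $S_1$. By Grünbaum's theorem [5], a half-space bounded by a hyperplane through the centroid contains at most a fraction 1−1/e < 2/3 of the volume of a convex body. The final volume is thus less than $(w'/B)^d\operatorname{vol}\Theta$. But $S_1$ contains $x+(w'/B)(\Theta-x)$ for any $x\in S_0$, a contradiction.

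*Tournament.* A match of index i between two points starts from the segment joining them. For j = 0,…,r−1, make a cut of index i+j at the midpoint θ, and keep a closed half on which ⟨g, x−θ⟩ ≤ 0. The result of the match is the midpoint of the final segment.

If a segment meets $S_{i+j}$, then by (3.4) the half we keep meets $S_{i+j+1}$. The final segment has length at most Dw′/B. So if either starting point is in $S_i$, the result is in $S_{i+r+1}$.

Run a knockout tournament among the T centroids, starting at index 2 and raising the index by r+1 in each round. Its result lies in $S_k$, which is (3.3).

There are at most T(r+1) = O(dΛ²) cuts. With m = O(Λ/τ′) = O(Λ³/τ), they reliably all succeed. □

### 3.3. Comparing Two Probability Levels.

Let ψ(x) equal 1 for x ≤ 0, 1−x on [0,1], and 0 for x ≥ 1. With V an independent uniform variable, define

$$p(\theta,y)=\mathbb P[F(\theta)\le y+wV]=\mathbb E\,\psi\big((F(\theta)-y)/w\big).$$

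Call a pair (θ,y) ∈ Θ×[−B,B] *critical* if

$$q_{\alpha-4\Delta}(\theta)\le y\qquad\text{and}\qquad q^*_{\alpha+4\Delta}\ge y+w.\tag{3.5}$$

A critical pair has |p(θ,y) − α| ≤ 4Δ.

Estimating p(θ,y) to within τ by counting takes order τ⁻² observations. The next result estimates differences with exponent 4/3 in place of 2. Its proof uses a pathwise derivative of a smoothed probability, as in quantile sensitivity analysis [6], [19], and Radzik's argument [16] for counting Newton steps.

**Proposition 3.4.** *Given two critical pairs, $p(\theta_1,y_1)-p(\theta_0,y_0)$ can be reliably estimated to within τ using $O(\Lambda^7\tau^{-4/3})$ observations and $O(d+\Lambda^3)$ stored numbers.*

**Proof:** For s ∈ [0,1], let $(\theta_s,y_s)$ be the linear interpolation of the two pairs, and put

$$v_\beta(s)=q_\beta(\theta_s)-y_s.$$

These functions are convex in s and nondecreasing in β. By (3.5), on all of [0,1],

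$$v_\beta\le0\ \text{ for }\beta\le\alpha-4\Delta,\qquad v_\beta\ge w\ \text{ for }\beta\ge\alpha+4\Delta.\tag{3.6}$$

An observation at $\theta_s$ with rank U gives

$$v=F(\theta_s)-y_s,\qquad g=\langle G(\theta_s),\theta_1-\theta_0\rangle-(y_1-y_0).$$

By Proposition 3.2, $v=v_U(s)$ and g is a subgradient of $v_U$ at s. If U ∈ J, then |g| ≤ 3B and $v_U$ is 3B-Lipschitz.

*Step 1: observations with prescribed ranks.* Put

$$K=\lceil5\log_2(3B/w)\rceil+7,\qquad\beta_j=\alpha+4\Delta+10(K+1-j)\Delta\quad(1\le j\le K+1).$$

Then K = O(Λ), and (3.2) ensures $[\alpha-4\Delta,\beta_1]\subset J$.

Let $\mu_j=\beta_j-\alpha-5\Delta$. A *probe of index j* at s takes m observations and returns the one with the $\lceil m\mu_j\rceil$-th smallest positive v. By (3.6), $b=\mathbb P[v\le0]$ is within 4Δ of α, so

$$\beta_{j+1}-b\le\mu_j-\Delta,\qquad\beta_j-b\ge\mu_j+\Delta.$$

Apply (2.1) to the numbers of ranks in $(b,\beta_{j+1}]$ and in $(b,\beta_j)$. Both intervals have length O(ΛΔ). With m = O(Λ²/Δ), each of the at most 2K probes below reliably returns a rank in its interval $(\beta_{j+1},\beta_j)$. Assume that they all do. A probe stores $O(m\mu_j)=O(\Lambda^3)$ numbers.

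*Step 2: partitioning the segment.* Start with R = [0,1] and Y = 3B. At step j = 1,…,K, make a probe of index j at each end of R.

- If both values are at most Y/2, halve Y.
- Otherwise, choose an end $s_0$ whose probe (v,g) has v > Y/2. Record the *cell*
$$I=\{s\in R:v+g(s-s_0)\ge v/2\}$$
with *height* H = Y/4. Stop if I = R. If not, replace R by the closure of R∖I.

We show that the procedure stops within K steps. Every probed value is at least w, so Y ≥ w throughout. Hence there are at most $\log_2(3B/w)$ halvings.

For a cell other than the last, the tangent decreases into R, and the cell has length v/(2|g|) < 1. Thus w ≤ v < 2|g| ≤ 6B, which gives

$$w^2/2<v|g|<18B^2.$$

Consider two successive such cells at the same end, with probes (v,g) and (v′,g′). The second probe has the lower rank. Its tangent, evaluated at the location of the first probe, is therefore at most v:

$$v'+|g'|\frac{v}{2|g|}\le v.$$

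By the arithmetic–geometric mean inequality, v′|g′| ≤ v|g|/2. Each end thus produces at most $3+2\log_2(3B/w)$ such cells. Adding the halvings and the last cell gives at most K steps. The cells cover [0,1] and have disjoint interiors.

*Step 3: slopes on a cell.* At the start of step j, the following holds. If β ∈ J, $\beta\le\beta_j$, s is interior to R and $v_\beta(s)>0$, then every $g\in\partial v_\beta(s)$ satisfies

$$|g|\le Y/\operatorname{dist}(s,\partial R).$$

This is true initially because Y = 3B, and shrinking R preserves it. If Y is halved at step j, then $v_\beta\le Y/2$ at both ends of R for every $\beta\le\beta_{j+1}$. The subgradient inequality, applied at the end toward which the tangent rises, gives the bound with Y/2.

Now let I be a cell of height H, recorded at step j from a probe of rank U. On I we have $v_U\ge v/2>H$. Together with (3.6), this shows that for s ∈ I,

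$$0<v_\beta(s)<\max(H,w)\ \Longrightarrow\ \alpha-4\Delta<\beta<\beta_j.\tag{3.7}$$

Consequently, if s is interior to I and $0<v_\beta(s)<H$, every $g\in\partial v_\beta(s)$ satisfies

$$\frac{|g|}H\le f_I(s):=\min\Big\{\frac{3B}H,\ \frac4{\operatorname{dist}(s,\partial I)}\Big\}.\tag{3.8}$$

Since H ≥ w/4, we have $Z_I:=\int_If_I(s)\,ds=O(\Lambda)$.

*Step 4: estimation.* Put $p_H(s)=\int_0^1\psi(v_\beta(s)/H)\,d\beta$. We want $p_w(1)-p_w(0)$. A cell I = [s′,s″] of height H contributes

$$[p_w(s'')-p_H(s'')]+[p_H(s'')-p_H(s')]+[p_H(s')-p_w(s')].$$

The first and third terms are expectations of ±(ψ(v/w) − ψ(v/H)) for one observation at an endpoint. For the second, the chain rule for Lipschitz functions and Fubini's theorem give

$$p_H(s'')-p_H(s')=-\int_I\int_0^1\mathbf 1\{0<v_\beta(s)<H\}\frac{v_\beta'(s)}H\,d\beta\,ds.$$

Draw s with density $f_I/Z_I$ and take an observation (v,g) there. The second term is then the expectation of

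$$-Z_I\,\mathbf 1\{0<v<H\}\,\frac{g}{Hf_I(s)},$$

which is bounded by $Z_I$ in absolute value, by (3.8).

We have written the difference as a sum of at most 3K expectations. Each variable is bounded by O(Λ), and by (3.7) it is nonzero with probability O(ΛΔ). By (2.1), $O(\Lambda^6\Delta/\tau^2)$ observations per term reliably estimate every term to within τ/(3K). Since $\Delta/\tau^2=\tau^{-4/3}$, the total, including the probes, is as claimed. □

### 3.4. Quantile Optimization.

The algorithm bisects on the optimal value and has one more parameter, an integer n. A *rough test* of (θ,y) averages $\mathrm{sgn}_\alpha(y-F(\theta))$ over O(Λ/Δ²) observations. It reliably estimates $\mathbb P[F(\theta)\le y]-\alpha$ to within Δ.

Start with ℓ = −B, u = B and any $\hat\theta\in\Theta$. While u−ℓ > ε, put t = (ℓ+u)/2 and carry out the following round.

1. Let θ⁺ = Solve(t+2w). If a rough test of (θ⁺, t+3w) gives at least 2Δ, set $(\hat\theta,u)=(\theta^+,t+3w)$ and end the round.
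2. Let θ = Solve(t) and y = t+w. If a rough test of (θ,y) gives less than −3Δ, set ℓ = t and end the round.
3. The first time this step is reached, store (θ,y) as the *anchor* $(\theta_0,y_0)$. Let $s_0$ be the average of n independent copies of $\mathrm{sgn}_\alpha(y_0+wV-F(\theta_0))$, and put $s=s_0$. On later visits, let s be $s_0$ plus the estimate of $p(\theta,y)-p(\theta_0,y_0)$ from Proposition 3.4.
4. If s ≥ 0, set $(\hat\theta,u)=(\theta,t+2w)$. Otherwise set ℓ = t.

The output is $\hat\theta$.

**Theorem 3.5.** *Let F be ordered with size bound B. Assume (3.2) and $n\ge\Lambda\tau^{-4/3}$. The algorithm takes at most*

$$n+O\big(\Lambda^8(\tau^{-4/3}+d/\tau)\big)$$

*observations. Apart from the workspace for computing centroids, it stores $O(d^2\Lambda+\Lambda^3)$ numbers. There is a random level*

$$\hat\beta=\alpha+p-W/n,$$

*where |p−α| ≤ 4Δ and W is Binomial(n,p) given p, such that with probability at least 1−δ,*

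$$q_{\hat\beta-\tau}(\hat\theta)\le q^*_{\hat\beta+2\tau}+\varepsilon.\tag{3.9}$$

**Proof:** A round replaces the width u−ℓ > 10w by at most (u−ℓ)/2 + 3w ≤ 0.8(u−ℓ). So the intervals are nested and there are O(Λ) rounds. The anchor is sampled at most once. The bounds on observations and storage follow from Propositions 3.3 and 3.4, since Solve stores O(dΛ) points and cuts.

If an anchor is created and is critical, put $p=p(\theta_0,y_0)$ and $W=n(s_0+\alpha)$. Otherwise put p = α, and let W be an auxiliary independent Binomial(n,α) variable. Then $\hat\beta$ has the stated form. By Hoeffding's inequality,

$$\mathbb P[|\hat\beta-\alpha|>\Delta]\le2e^{-2n\Delta^2}\le2e^{-2\Lambda}\le\delta/2.$$

If $C_1$ is large enough, then with probability at least 1−δ/2, all calls to Solve, all rough tests and all comparisons of critical pairs succeed. Assume this, and assume $|\hat\beta-\alpha|\le\Delta$. We prove that

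$$q_{\hat\beta-\tau}(\hat\theta)\le u\qquad\text{and}\qquad\ell\le q^*_{\hat\beta+2\tau}\tag{3.10}$$

throughout the run. This holds initially by the size bound. We use (3.3) in the following form: if θ = Solve(t) and β ∈ [a, 1−a−τ], then

$$\mathbb P[F(\theta)\le t+w]<\beta\ \Longrightarrow\ q^*_{\beta+\tau}>t.\tag{3.11}$$

If the round ends in step 1, then $\mathbb P[F(\theta^+)\le t+3w]\ge\alpha+\Delta\ge\hat\beta$, so (3.10) is preserved. If it does not, this probability is below α+3Δ, and (3.11) gives $q^*_{\alpha+4\Delta}>t+2w$.

If the round ends in step 2, then $\mathbb P[F(\theta)\le t+w]<\alpha-2\Delta$. By (3.11), $t<q^*_{\alpha-\Delta}\le q^*_{\hat\beta}$, so (3.10) is preserved. If it does not, then $q_{\alpha-4\Delta}(\theta)\le t+w$.

Every pair that reaches step 3 is therefore critical. Since $s_0=p-\hat\beta$, we have

$$|s-(p(\theta,y)-\hat\beta)|\le\tau.$$

If s ≥ 0, then $\mathbb P[F(\theta)\le t+2w]\ge p(\theta,y)\ge\hat\beta-\tau$. If s < 0, then $\mathbb P[F(\theta)\le t+w]\le p(\theta,y)<\hat\beta+\tau$, and (3.11) gives $q^*_{\hat\beta+2\tau}>t$. The random level is allowed here because (3.3) holds for all levels at once. In both cases (3.10) is preserved.

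At termination, u−ℓ ≤ ε, and (3.9) follows. □

Restarting the algorithm removes the need to know B and gives almost sure convergence in every dimension.

**Theorem 3.6.** *Let F be ordered and α ∈ (0,1). There is an algorithm, given only α and Θ, whose decision $\theta_N$ after N observations almost surely satisfies, for all large N,*

$$q_{\alpha-h_N}(\theta_N)\le q^*_\alpha+\exp(-cN^{1/25}),\qquad h_N=C\sqrt{\frac{\log\log N}N},$$

*with absolute constants c, C > 0. Moreover, the distance from $\theta_N$ to $\operatorname{argmin}_\Theta q_\alpha$ tends to zero almost surely.*

**Proof:** Choose a with 2a < α < 1−2a. In run j, use

$$n=B=2^j,\qquad\tau=n^{-1/2},\qquad\delta=j^{-2},\qquad\varepsilon=\exp(-n^{1/25}).$$

Aim at the level α−h/2, where $h=2\sqrt{(\log j)/n}+4\tau$. Skip the finitely many j for which these parameters are inadmissible. For large j, B is a size bound and $\Lambda=O(n^{1/25})$. Since 8/25 + 2/3 < 1, run j takes at most (1+o(1))n observations.

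By Hoeffding's inequality, $[\hat\beta-\tau,\hat\beta+2\tau]\subset[\alpha-h,\alpha]$ except with probability $2j^{-2}$. So (1.2) fails with probability at most $3j^{-2}$. Let $\theta_N$ be the output of the last completed run, which has n ≥ N/5 for large N. The Borel–Cantelli lemma gives the first claim.

Quantiles are left-continuous in the level, so $q_{\alpha-h}\uparrow q_\alpha$ as h ↓ 0. By Dini's theorem, the convergence is uniform on Θ. Hence $q_\alpha(\theta_N)\to q^*_\alpha$, and compactness gives the second claim. □

## 4. The Newsvendor Problem and the Exact Sample Size.

Fix α, δ ∈ (0,1), and fix a with 2a < α < 1−2a. Let $N^*$ be the smallest budget of observations with which a randomized algorithm can achieve (1.2), with probability at least 1−δ, on every ordered problem of dimension at most d with size bound B. The algorithm is given Θ and all the parameters.

The lower bound comes from a newsvendor who orders θ ∈ Θ = [0,1] at unit cost and pays ρ ≥ 2 for each unit of unmet demand. For demand X ∈ [0,1], let

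$$F(\theta)=\theta+\rho(X-\theta)_++\xi X(2-\theta),\qquad G(\theta)=1-\rho\mathbf 1\{X>\theta\}-\xi X\tag{4.1}$$

on O = (−1,2), where 0 < ξ < 1. The small last term makes F strictly increasing and G strictly decreasing in X, so (3.1) holds in both directions. The number ρ+3 is a size bound.

Multiply F by B/(ρ+3) and take ξ = (ρ+3)ε/B. Accuracy ε for the scaled problem is then accuracy ξ for (4.1). Write $x_\beta=Q_\beta X$. The function $q_\beta$ is obtained by putting $X=x_\beta$ in (4.1). Hence

$$q^*_\alpha\le x_\alpha+2\xi,\qquad q_{\alpha-h}(\theta)\ge\theta+\rho(x_{\alpha-h}-\theta)_+,$$

and (1.2) implies

$$-3\xi\le x_\alpha-\hat\theta\le x_\alpha-x_{\alpha-h}+\frac{x_\alpha-x_{\alpha-h}+3\xi}{\rho-1}.\tag{4.2}$$

**Theorem 4.1.** *Fix α and δ. Let h → 0, and let d, B and ε vary so that B/ε → ∞ and*

$$(h^{2/3}+dh)\log^8\frac B{\varepsilon h}\to0.\tag{4.3}$$

*Then, with $z=\Phi^{-1}(1-\delta/2)$,*

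$$N^*=(1+o(1))\,\frac{4z^2\alpha(1-\alpha)}{h^2}.$$

*The lower bound already holds for scalar problems that satisfy (3.1).*

**Proof:** For the upper bound, fix A > 4z²σ². Apply Theorem 3.5 at the level α−h/2, with $n=\lceil A/h^2\rceil$, τ = ζh and failure probability ζ. By (4.3), we can let ζ → 0 slowly enough that the hypotheses of the theorem hold and the number of additional observations is $o(h^{-2})$.

Inequality (3.9) implies (1.2) whenever |W/n − p| ≤ h/2 − 2τ. By the Berry–Esseen theorem, the probability of this event tends to

$$2\Phi(\sqrt A/(2\sigma))-1>1-\delta,$$

uniformly over the problems. Hence $\limsup h^2N^*\le A$.

For the lower bound, suppose $N^*\le A/h^2$ along a subsequence, for some A > 0. Fix M > 1 and use (4.1) with ρ = M+1. With probability Mh, let X be uniform on (0,1). Otherwise toss a coin with bias π, and let X = 0 for heads and X = 1 for tails. Then

$$\mathbb P[X\le x]=(1-Mh)\pi+Mhx,\qquad0\le x<1.$$

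For π in the interval Π = [(α−Mh)/(1−Mh), (α−h)/(1−Mh)], we have

$$x_\alpha=\frac{\alpha-(1-Mh)\pi}{Mh},\qquad x_{\alpha-h}=x_\alpha-\frac1M.$$

Since ξ → 0, (4.2) turns $\hat\theta$ into an interval of length (1+1/M+o(1))h that contains π with probability at least 1−δ. The whole algorithm can be simulated from $\lfloor A/h^2\rfloor$ tosses of the coin.

Apply Proposition 2.1 with λ = 1+1/M, and then let M → ∞. We obtain $1-\delta\le2\Phi(\sqrt A/(2\sigma))-1$, that is, A ≥ 4z²σ². □

## 5. Limits of Sign Information and of High Dimension.

The recursions in [12] see only the signs of the sampled partial derivatives. The next result shows that Theorems 3.6 and 4.1 cannot be attained with that information. Its first part is the standard lower bound for noisy binary search [1], [10], applied to (4.1).

**Proposition 5.1.** *Consider algorithms that observe only the signs of the coordinates of G, on problems that satisfy (3.1).*

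*(i) Let d = 1, δ ≤ 1/2 and h < α/2, and let B/ε exceed a large absolute constant. Achieving (1.2) with probability 1−δ requires at least $c\sigma^2h^{-2}\log(B/\varepsilon)$ observations in the worst case, for an absolute c > 0.*

*(ii) For d = 2, no such algorithm converges to the minimizer on every problem, even when the minimizer is unique.*

**Proof:** For (i), use (4.1) with ρ = 2. Let X equal 0, x and 1 with probabilities α−2h, 2h and 1−α. Choose x uniformly from a grid in (0,1) with spacing 7ξ. By (4.2), success gives $|\hat\theta-x|\le3\xi$, which identifies x.

The sign of G reveals only whether X ≤ θ. For θ ∈ [0,1) this event has probability α−2h or α, and for other θ it is deterministic. Each observation therefore carries at most 4h²/σ² nats of information about x. Fano's inequality gives the bound.

For (ii), take Θ = [−1,1]², O = (−2,2)², X uniform on (0,1) and b ∈ [−1,1]. Let

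$$F(\theta)=4|\theta_1-\theta_2|+|\theta_1+\theta_2-b|+X(\theta_1+\theta_2+5).$$

Use 1 as the derivative of |·| at zero. The value and both partial derivatives are strictly increasing in X, so (3.1) holds. The unique minimizer of $q_\alpha$ is (b/2, b/2). But the signs of G are (+,−) when θ₁ ≥ θ₂ and (−,+) otherwise, whatever b and X may be. □

We finally show that the restriction on d in (4.3) cannot be removed. The construction adapts the maximum-of-coordinates example of Nemirovski and Yudin [14].

**Proposition 5.2.** *Let d ≥ 32, B/ε ≥ 14d, h < α/2 and δ ≤ 1/2. Then $N^*\ge2^{-14}d/h$, already for problems that satisfy (3.1).*

**Proof:** By scaling, take ε = 1/2. Let k = ⌊d/32⌋, $O=(-2,2)^d$ and $\Theta=\{\theta\in[-1,0]^d:\sum_i\theta_i\ge-k\}$. Let E be a uniformly random set of k coordinates. Let F equal

$$-\sum_i\theta_i-5d,\qquad\max_{i\in E}\theta_i,\qquad2\sum_i\theta_i+5d$$

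with probabilities α−2h, 2h and 1−α. For the middle function, G is the unit vector of the first maximizing coordinate in E. The three functions and their partial derivatives are strictly ordered, and 7d is a size bound.

Both $q_\alpha$ and $q_{\alpha-h}$ equal the middle function, whose minimum is −1. Success therefore requires $E\subset\{i:\hat\theta_i\le-1/2\}$, a set of at most 2k coordinates.

Answer each observation of the middle function by examining the coordinates in decreasing order of θᵢ, with ties broken by index, until a member of E is found. Tell the algorithm whether each examined coordinate belongs to E. The newly revealed memberships form an initial segment of a uniformly random arrangement of k ones and d−k zeros. After j such observations, this segment ends no later than the j-th one, whose expected position is j(d+1)/(k+1).

Suppose the budget is at most k/(256h). By Markov's inequality, the middle function is observed at most k/8 times, except with probability 1/16. By Markov's inequality again, at most d/2 coordinates are then revealed, except with a further probability 1/4.

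In the remaining case, the undiscovered members of E form a uniformly random nonempty subset, of known size, of at least d/2 coordinates. They all lie in a given set of size 2k with probability at most 4k/d ≤ 1/8. The success probability is thus at most 7/16. Since k ≥ d/64, the claim follows. □

## 6. Conclusion.

For ordered convex losses, which include those satisfying the condition of Kim and Powell on an open convex neighborhood of the feasible set, independent observations of values and subgradients give almost sure convergence in every dimension. In the regime of Theorem 4.1, the optimal worst-case sample size is asymptotically that of one empirical quantile, and neither the dimension nor the precision in the loss affects the leading constant. Signs alone cannot achieve this. We have not optimized the logarithmic factors in the lower-order terms, and we have not treated dependent observations.
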